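\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{de}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Second moment estimator: an elementary proof]{An elementary proof of the limit theorems for the second moment estimator in a long memory AR(1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
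Chen, Tian and Li studied the second moment estimator of a first order autoregression with long memory Gaussian noise. They obtained strong consistency, asymptotic normality, an almost sure central limit theorem and a Berry--Ess\'een bound. We give a short self-contained proof of all four results. The last three come from one inequality for the characteristic function of a Gaussian quadratic form, applied directly to the observations. No analysis on Wiener space and no spectral density is used. For $H<5/8$ the proof gives the rate $n^{-1/2}$, which those authors left open.
\end{abstract}

\maketitle

\section{Introduction}

Consider the autoregression
\begin{equation}\label{model}
X_t=\theta X_{t-1}+\xi_t,\quad t\ge1,\qquad X_0=0,
\end{equation}
where $\theta\in(0,1)$ is to be estimated from $X_1,\dots,X_n$. Least squares estimation for independent or martingale difference noise is treated in \cite{AT,LW}, and maximum likelihood estimation for stationary Gaussian noise in \cite{BCK}. Chen, Tian and Li \cite{CTL} introduced a moment estimator for the following class of long memory noises, and Lu \cite{Lu} extended it to a model with non-zero mean.

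\begin{hypo}\label{hyp}
The sequence $(\xi_t)_{t\in\Z}$ is centered, stationary and Gaussian. Its covariance $\rho(k)=\E(\xi_0\xi_k)$ satisfies $\rho(0)=1$ and
\[
\rho(k)=L(|k|)\,|k|^{2H-2},\qquad k\ne0,
\]
where $H\in(\frac12,1)$ and $L>0$ is slowly varying at infinity in Zygmund's sense.
\end{hypo}

A bounded variation condition on $L$ is also imposed in \cite{CTL}. We do not need it. Put
\[
R(k)=\sum_{i,j\ge0}\theta^{i+j}\rho(k-i+j),\qquad
f(x)=\sum_{i,j\ge0}x^{i+j}\rho(i-j).
\]
Thus $R$ is the covariance of the stationary solution of the recursion, and $R(0)=f(\theta)$. The power series $f$ has positive coefficients, and $(1-x^2)^{-1}\le f(x)\le(1-x)^{-2}$ on $(0,1)$. It is therefore a smooth bijection from $(0,1)$ onto $(1,\infty)$ with $f'>0$. The second moment estimator is
\[
\tilde\theta_n=f^{-1}(S_n/n),\qquad S_n=\sum_{t=1}^nX_t^2 .
\]
If $S_n\le n$, this formula is undefined and we set $\tilde\theta_n=0$. The choice is immaterial (Remark~\ref{convention}). For $H<\frac34$ we write
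\[
\sigma_H^2=2\sum_{k\in\Z}R^2(k),\qquad
G_n=\frac{f'(\theta)\sqrt n\,(\tilde\theta_n-\theta)}{\sigma_H}.
\]
Let $Z$ be a standard normal variable and $\Phi$ its distribution function. We prove the four theorems of \cite{CTL}, the last in a slightly stronger form.

\begin{thm}\label{consist}
If Hypothesis~\ref{hyp} holds, then $\tilde\theta_n\to\theta$ almost surely.
\end{thm}

\begin{thm}\label{normal}
If Hypothesis~\ref{hyp} holds with $H<\frac34$, then $\sigma_H<\infty$ and
\[
\sqrt n\,(\tilde\theta_n-\theta)\xrightarrow{law}\mathcal N\big(0,\sigma_H^2/f'(\theta)^2\big).
\]
\end{thm}

\begin{thm}\label{asclt}
If Hypothesis~\ref{hyp} holds with $H<\frac34$, then $(G_n)$ obeys the almost sure central limit theorem (ASCLT): with probability one,
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\mathbf 1_{\{G_k\le z\}}\to\Phi(z)\qquad\text{for every }z\in\R .
\]
Equivalently, with probability one, $\frac1{\log n}\sum_{k\le n}\frac1k\varphi(G_k)\to\E\varphi(Z)$ for every bounded continuous $\varphi$.
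\end{thm}

\begin{thm}\label{BE}
Let Hypothesis~\ref{hyp} hold with $H<\frac34$, and let $\varepsilon>0$. There is a constant $C$ such that, for all $n\ge1$,
\[
\sup_{z\in\R}|P(G_n\le z)-\Phi(z)|\le C
\begin{cases}
n^{-1/2},& H\in(\frac12,\frac58),\\[2pt]
n^{-(3-4H)+\varepsilon},& H\in[\frac58,\frac34).
\end{cases}
\]
\end{thm}

\begin{rem}
For $H<\frac58$ the rate in \cite{CTL} is $n^{-1/2+\varepsilon}$, and Remark~1.7 there leaves open whether $\varepsilon$ can be removed. For $H>\frac58$ the exponent $3-4H$ cannot be increased (Remark~\ref{sharp}).
\end{rem}

The argument of \cite{CTL} passes to the stationary solution and finds its covariance through the spectral density. It then invokes a different result for each theorem: the ergodic theorem, the Breuer--Major theorem, the ASCLT on Wiener space \cite{BNT}, and the fourth moment bound. Each time, the initial condition and the map $f^{-1}$ have to be restored afterwards.

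Here we use the fact that $S_n$ is already a Gaussian quadratic form, and so is any linear combination of $S_k$ and $S_l$. Their characteristic functions are explicit, and Taylor's formula (Lemma~\ref{cf}) replaces the three Gaussian limit theorems. One deterministic change of threshold (Lemma~\ref{threshold}) then deals with the bias, the limiting variance and $f^{-1}$ for Theorems~\ref{normal}--\ref{BE} together.

The ingredients have precedents. Diagonalizing a Gaussian quadratic form is classical. Viitasaari \cite{Vii} does so for non-stationary vectors, taking his rates from the fourth moment theorem. The role of the third cumulant, and its estimate by the $\ell^{3/2}$ norm of the covariance, are known from \cite{BBNP,NP,NV}; the monotonicity inequality used in Lemma~\ref{cube} appears in \cite{NV}. Moving the threshold through $f$ is the device of \cite[Theorem~3.2]{SV}, also followed in \cite{CTL}. The characteristic function approach to the ASCLT is due to Ibragimov and Lifshits \cite{IL}, and its combination with a normal approximation of differences is in \cite{BNT}. The results closest to Theorem~\ref{BE} outside \cite{CTL} are the Wasserstein bounds of Es-Sebaiy and Viens \cite{EV} and the recent Kolmogorov bounds of Es-Sebaiy and Chen \cite{EC}. The latter obtain the analogous rates, with no loss from the initial condition, for high frequency observations. Both papers use the optimal fourth moment theorem \cite{NP}.

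\begin{ex}
The proofs of the four theorems use only that $\rho(0)=1$ and $0<\rho(k)=O(|k|^{-\beta})$ for each $\beta<2-2H$. This is immediate for fractional Gaussian noise with $H>\frac12$, and for the Gaussian ARIMA$(0,H-\frac12,0)$ sequence scaled to unit variance. Their covariances are positive and asymptotic to a multiple of $|k|^{2H-2}$.
\end{ex}

The letters $C$ and $c$ denote positive constants that may change at each occurrence. They may depend on $\theta$, on $\rho$ and on the chosen exponents, but never on a time index or on $z$.

\section{Preliminary}

\begin{de}\label{slow}
A positive function $L$ is slowly varying at infinity in Zygmund's sense when, for each $\delta>0$, the function $x^{\delta}L(x)$ is eventually increasing and $x^{-\delta}L(x)$ is eventually decreasing.
\end{de}

In particular, for each $\delta>0$ we have $ck^{-\delta}\le L(k)\le Ck^{\delta}$ for all integers $k\ge1$.

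Recall that $\Cov(U^2,V^2)=2\Cov(U,V)^2$ for a centered Gaussian pair $(U,V)$. For a real symmetric matrix $A$ with eigenvalues $\lambda_j$, and a standard Gaussian vector $\mathbf Z=(Z_j)$, put
\[
Q_A=\mathbf Z^{\mathsf T}A\mathbf Z-\tr A,\qquad
\|A\|_3=\Big(\sum_j|\lambda_j|^3\Big)^{1/3}.
\]
This is the usual Schatten norm, so it satisfies the triangle inequality. By rotation invariance, $Q_A$ has the law of $\sum_j\lambda_j(Z_j^2-1)$, and $\Var Q_A=2\sum_j\lambda_j^2$.

\begin{lem}\label{cf}
The function $\psi(u)=\E e^{\ii uQ_A}$ satisfies $|\psi(u)|=\prod_j(1+4u^2\lambda_j^2)^{-1/4}$ and
\[
\big|\psi(u)-e^{-u^2\Var (Q_A)/2}\big|\le\tfrac43\,\|A\|_3^3\,|u|^3\,|\psi(u)|,\qquad u\in\R .
\]
\end{lem}

\begin{proof}
We have $\E e^{\ii x(Z^2-1)}=e^{g(x)}$ with $g(x)=-\ii x-\frac12\log(1-2\ii x)$. Here $g(0)=g'(0)=0$, $g''(0)=-2$ and $|g'''(x)|=8|1-2\ii x|^{-3}\le8$. Thus
\[
|g(x)+x^2|\le\tfrac43|x|^3,\qquad
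\operatorname{Re}g(x)=-\tfrac14\log(1+4x^2)\ge-x^2 .
\]
Take $a=\sum_jg(u\lambda_j)$ and $b=-u^2\sum_j\lambda_j^2$. Then $\psi(u)=e^a$, which gives the formula for $|\psi|$. Since $\operatorname{Re}a\ge b$, we have $|e^a-e^b|\le|a-b|\,|e^a|$, which gives the inequality.
\end{proof}

\section{Proofs of the Strong Consistency, the Asymptotic Normality and the ASCLT}

Fix an exponent $\beta$ such that
\begin{equation}\label{beta}
0<\beta\le\tfrac34,\qquad\beta<2-2H,
\end{equation}
and let $r(k)=(1+|k|)^{-\beta}$. By Hypothesis~\ref{hyp}, $0<\rho\le Cr$. We write
\[
\Gamma(s,t)=\E(X_sX_t),\qquad
\tau_n^2=\Var S_n=2\sum_{s,t=1}^n\Gamma^2(s,t),\qquad
W_n=\frac{S_n-\E S_n}{\tau_n}.
\]

\begin{lem}\label{cov}
For all $s,t\ge1$,
\[
0\le\Gamma(s,t)\le R(s-t)\le Cr(s-t),\qquad
R(s-t)-\Gamma(s,t)\le C(\theta^s+\theta^t).
\]
Moreover, $|\E S_n-nf(\theta)|\le C$ and $\tau_n^2\ge2n$.
\end{lem}

\begin{proof}
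By \eqref{model}, $X_t=\sum_{0\le j<t}\theta^j\xi_{t-j}$. So $\Gamma(s,t)$ is the part of the positive series $R(s-t)$ in which $i<s$ and $j<t$. As $\rho\le1$, the remaining terms add up to at most $(\theta^s+\theta^t)/(1-\theta)^2$. Next, $1+|k|\le(1+|k-i+j|)(1+i)(1+j)$, and hence
\[
R(k)\le Cr(k)\sum_{i,j\ge0}\theta^{i+j}(1+i)(1+j)\le Cr(k).
\]
The last two claims follow from $0\le f(\theta)-\Gamma(t,t)\le C\theta^t$ and $\Gamma(t,t)\ge\rho(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{consist}]
Lemma~\ref{cov} and $r^2\le r$ give $\tau_n^2\le Cn^{2-\beta}$, and so
\[
\E\big(S_n/n-f(\theta)\big)^2\le Cn^{-\beta}.
\]
These bounds are summable along $n_m=m^p$, where $p>1/\beta$ is an integer. Hence $S_{n_m}/n_m\to f(\theta)$ almost surely. Since $S_n$ increases with $n$ and $n_{m+1}/n_m\to1$, the whole sequence $S_n/n$ has this limit. Finally, $f^{-1}$ is continuous at $f(\theta)>1$.
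\end{proof}

From now on $H<\frac34$. We choose $\beta>\frac12$ in \eqref{beta} and set
\[
\alpha=2\beta-1\in(0,\tfrac12].
\]
Lemma~\ref{cov} then shows that $\sigma_H<\infty$ and $\tau_n^2\le n\sigma_H^2$.

\begin{rem}\label{convention}
By the preceding proof, almost surely $S_n\le n$ for only finitely many $n$. When $H<\frac34$, Chebyshev's inequality also gives $P(S_n\le n)\le C/n$. So none of the theorems depends on the value given to $\tilde\theta_n$ on this event.
\end{rem}

\begin{lem}\label{cube}
For each $l\ge1$ there are symmetric $l\times l$ matrices $A_1,\dots,A_l$ such that $(W_1,\dots,W_l)$ has the law of $(Q_{A_1},\dots,Q_{A_l})$ and $\|A_n\|_3^3\le Cn^{-\alpha}$ for $n\le l$.
\end{lem}

\begin{proof}
Let $\Gamma_n=(\Gamma(s,t))_{s,t\le n}$. The vector $(X_1,\dots,X_l)$ has the law of $\Gamma_l^{1/2}\mathbf Z$. So we may take $A_n=B_n^{\mathsf T}B_n/\tau_n$, where $B_n$ consists of the first $n$ rows of $\Gamma_l^{1/2}$. As $B_nB_n^{\mathsf T}=\Gamma_n$, we get $\|A_n\|_3^3=\tau_n^{-3}\tr\Gamma_n^3$.

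Arrange the three indices in $\tr\Gamma_n^3$ in increasing order, at the cost of a factor $6$, and call the two gaps $a$ and $b$. Since $r$ decreases on $[0,\infty)$, we have $r(a+b)\le\sqrt{r(a)r(b)}$. Lemma~\ref{cov} now yields
\begin{equation}\label{trace}
\|A_n\|_3^3\le\frac{Cn}{\tau_n^3}\sum_{a,b=0}^{n-1}r(a)r(b)r(a+b)
\le\frac C{\sqrt n}\Big(\sum_{k=1}^nk^{-3\beta/2}\Big)^2 .
\end{equation}
For $k\le n$ we have $k^{-3\beta/2}\le n^{3/4-\beta}k^{-3/4-\beta/2}$, and $\frac34+\frac\beta2>1$. The last sum is therefore at most $Cn^{3/4-\beta}$, and \eqref{trace} is at most $Cn^{1-2\beta}$.
\end{proof}

\begin{lem}\label{threshold}
For all large $n$ and all $|z|\le\log n$ there is a non-random number $y_n(z)$ such that
\[
\{G_n\le z\}=\{W_n\le y_n(z)\},\qquad
|y_n(z)-z|\le Cn^{-\alpha}(1+z^2).
\]
\end{lem}

\begin{proof}
For large $n$, the points $x=\theta+\sigma_Hz/(f'(\theta)\sqrt n)$ with $|z|\le\log n$ lie in a fixed compact subinterval of $(0,1)$. Then $G_n\le z$ is equivalent to $S_n\le nf(x)$. By Taylor's formula and Lemma~\ref{cov}, the corresponding threshold for $W_n$ is
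\begin{equation}\label{yn}
y_n(z)=\frac{nf(x)-\E S_n}{\tau_n}
=\frac{\sigma_H\sqrt n}{\tau_n}\,z+O\Big(\frac{1+z^2}{\sqrt n}\Big).
\end{equation}
To estimate the coefficient of $z$, note that
\begin{equation}\label{var}
\frac{n\sigma_H^2-\tau_n^2}2=\sum_{k\in\Z}\min(|k|,n)R^2(k)
+\sum_{s,t=1}^n\big(R^2(s-t)-\Gamma^2(s,t)\big).
\end{equation}
Both sums are non-negative. By Lemma~\ref{cov} and $1<2\beta<2$, the first is at most $Cn^{2-2\beta}$. The second is at most $C\sum_{s,t\le n}\theta^sr(s-t)\le Cn^{1-\beta}\le Cn^{2-2\beta}$. Consequently
\[
0\le\frac{\sigma_H\sqrt n}{\tau_n}-1\le\frac{n\sigma_H^2-\tau_n^2}{\tau_n^2}\le Cn^{-\alpha}.
\]
Insert this in \eqref{yn} and use $\alpha\le\frac12$.
\end{proof}

In particular, for each $z\in\R$ and $\delta>0$, all $n$ beyond a non-random index satisfy
\begin{equation}\label{sandwich}
\{W_n\le z-\delta\}\subset\{G_n\le z\}\subset\{W_n\le z+\delta\}.
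\end{equation}

\begin{proof}[Proof of Theorem~\ref{normal}]
By Lemmas~\ref{cf} and~\ref{cube}, $\E e^{\ii uW_n}\to e^{-u^2/2}$ for every $u$. Hence $W_n\to Z$ in law, and \eqref{sandwich} gives $G_n\to Z$ in law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{asclt}]
Fix $u\in\R$; the constants in this proof may depend on $u$. Put
\[
D_k=e^{\ii uW_k}-e^{-u^2/2},\qquad T_n=\sum_{k=1}^n\frac{D_k}k .
\]
For $k\le l$, Lemma~\ref{cov} shows that the correlation $\gamma_{kl}=\E(W_kW_l)$ satisfies
\[
0\le\gamma_{kl}=\frac2{\tau_k\tau_l}\sum_{s\le k,\ t\le l}\Gamma^2(s,t)
\le\frac{k\sigma_H^2}{\tau_k\tau_l}\le C\sqrt{k/l}.
\]
By Lemma~\ref{cube}, each of the matrices $A=A_k$, $A_l$, $A_k-A_l$ has $\|A\|_3^3\le Ck^{-\alpha}$. Applying Lemma~\ref{cf} to all three, we obtain
\begin{align*}
\E\big(D_k\overline{D_l}\big)
&=\E e^{\ii u(W_k-W_l)}-e^{-u^2/2}\big(\E e^{\ii uW_k}+\E e^{-\ii uW_l}\big)+e^{-u^2}\\
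&=e^{-u^2(1-\gamma_{kl})}-e^{-u^2}+O(k^{-\alpha})
=O\big(\sqrt{k/l}+k^{-\alpha}\big).
\end{align*}
Therefore, for $n\ge2$,
\[
\E|T_n|^2\le C\sum_{l\le n}\frac1l\sum_{k\le l}\frac{\sqrt{k/l}+k^{-\alpha}}k\le C\log n .
\]
Along $n_m=2^{m^2}$ the second moments of $T_n/\log n$ are summable, so $T_{n_m}/\log n_m\to0$ almost surely. For $n_m\le n\le n_{m+1}$ we have $|T_n-T_{n_m}|\le2\log(n_{m+1}/n_m)=o(\log n_m)$. Thus $T_n/\log n\to0$ almost surely.

Let $\mu_n$ be the random probability measure proportional to $\sum_{k\le n}k^{-1}\delta_{W_k}$. By Fubini's theorem, with probability one its characteristic function tends to $e^{-u^2/2}$ for almost every $u$. On this event, Fourier inversion and dominated convergence give $\int\varphi\,d\mu_n\to\E\varphi(Z)$ for all $\varphi\in C_c^\infty(\R)$, so $\mu_n\to\mathcal N(0,1)$ weakly. On the same event, \eqref{sandwich} shows that for every $z$ and $\delta>0$ all limit points of $\frac1{\log n}\sum_{k\le n}\frac1k\mathbf 1_{\{G_k\le z\}}$ lie in $[\Phi(z-\delta),\Phi(z+\delta)]$. Let $\delta\to0$.
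\end{proof}

\section{The Berry--Ess\'een Bound}

Up to the constant, the next statement is a case of the classical Berry--Ess\'een inequality for independent summands. We derive it directly from Lemma~\ref{cf}. No smoothing is needed, because $\psi$ decays fast enough.

\begin{prop}\label{kol}
If $\Var Q_A=1$, then $\sup_{y\in\R}|P(Q_A\le y)-\Phi(y)|\le64\,\|A\|_3^3$.
\end{prop}

\begin{proof}
We may assume that all $|\lambda_j|\le\frac14$, since otherwise the right side exceeds $1$. Bernoulli's inequality then gives $1+4u^2\lambda_j^2\ge(1+u^2/4)^{16\lambda_j^2}$. As $\sum_j\lambda_j^2=\frac12$, it follows that $|\psi(u)|\le(1+u^2/4)^{-2}$. By the Fourier inversion formula and Lemma~\ref{cf},
\[
|P(Q_A\le y)-\Phi(y)|
\le\frac1\pi\int_\R\frac{|\psi(u)-e^{-u^2/2}|}{|u|}\,du
\le\frac{4\|A\|_3^3}{3\pi}\int_\R\frac{u^2\,du}{(1+u^2/4)^2}
=\frac{16}3\|A\|_3^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{BE}]
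It suffices to consider large $n$. Proposition~\ref{kol} and Lemma~\ref{cube} give
\[
\sup_{y\in\R}|P(W_n\le y)-\Phi(y)|\le Cn^{-\alpha}.
\]
Let $|z|\le\log n$. By Lemma~\ref{threshold} we have $|y_n(z)-z|\le1$ for large $n$, and
\begin{align*}
|P(G_n\le z)-\Phi(z)|
&\le Cn^{-\alpha}+|\Phi(y_n(z))-\Phi(z)|\\
&\le Cn^{-\alpha}\Big(1+(1+z^2)\max_{|y-z|\le1}e^{-y^2/2}\Big)\le Cn^{-\alpha}.
\end{align*}
For $z<-\log n$, monotonicity and the bound at $-\log n$ place both $P(G_n\le z)$ and $\Phi(z)$ in $[0,\Phi(-\log n)+Cn^{-\alpha}]$. For $z>\log n$ the same holds for $P(G_n>z)$ and $1-\Phi(z)$. Since $\Phi(-\log n)\le1/n$ for large $n$, we conclude that
\[
\sup_{z\in\R}|P(G_n\le z)-\Phi(z)|\le Cn^{1-2\beta}.
\]
If $H<\frac58$, then \eqref{beta} allows $\beta=\frac34$. If $H\ge\frac58$, we may assume $\varepsilon<3-4H$ and take $\beta=2-2H-\varepsilon/2$.
\end{proof}

\begin{rem}\label{sharp}
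For $\frac58<H<\frac34$, the same formulas show that the exponent is sharp, and that the main error comes from replacing $\tau_n$ by $\sigma_H\sqrt n$. Let $\varepsilon>0$ be small. From \eqref{var}, $R\ge\rho$ and the lower bound on $L$,
\[
\frac{\sigma_H\sqrt n}{\tau_n}-1\ge\frac{n\sigma_H^2-\tau_n^2}{2n\sigma_H^2}
\ge\frac1{\sigma_H^2}\sum_{|k|\ge n}\rho^2(k)\ge cn^{4H-3-\varepsilon}.
\]
On the other hand, Proposition~\ref{kol}, \eqref{yn} and \eqref{trace} with $\beta=2-2H-\varepsilon/3$ give
\[
P(G_n\le1)=\Phi\big(\sigma_H\sqrt n/\tau_n\big)+O\big(n^{-1/2}+n^{6H-9/2+\varepsilon}\big).
\]
Both $-\frac12$ and $6H-\frac92$ are smaller than $4H-3$. Hence $P(G_n\le1)-\Phi(1)\ge cn^{4H-3-\varepsilon}$ for large $n$.
\end{rem}

\end{document}
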